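\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\title{Exponential Stalling in Stochastic Low-Rank Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Low-Rank Kernel Learning fits a conical combination of rank-one Nystr\"om kernels by taking Newton steps along random coordinates of a smooth convex objective. Its authors asked for its rate of convergence. We show that its worst-case running time is exponential. For every fixed step multiplier $\eta\in(0,2]$ and every $\varepsilon\in(0,1/2)$, we construct regression problems with $n$ points in $\mathbb{R}^n$, $n$ candidate columns and bounded labels, such that a) the optimal predictor has relative training error at most $\varepsilon$ and b) starting from zero, with probability at least $1-e^{-cn}$, the first $e^{cn}$ iterates all have relative training error at least $1-\varepsilon$. The kernel can be Gaussian, or linear with a condition number independent of $n$. For $\eta\le1$ we also prove that the method converges almost surely on every problem. With well-conditioned columns and bounded labels, its expected time from zero is then at most $\exp(O(n\log^3n))$, so the exponent of the lower bound is optimal up to logarithms.
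\end{abstract}

\section{Introduction}
\label{sec:intro}

We aim to determine how fast the kernel learning algorithm of \citet{machart} can be guaranteed to converge. That algorithm, Stochastic Coordinate Newton Descent (SCND), takes the random coordinate descent of \citet{nesterov} and puts second derivatives in place of the Lipschitz constants, in order to take longer steps. Theorem~1 of \citet{machart} states that the objective decreases monotonically to its minimum. Their experiments show very regular progress, and their conclusion asks for a precise rate.

We obtain two results. First, SCND started from zero can spend $e^{\Omega(n)}$ iterations among predictors that are barely better than the zero function. This happens with a well-conditioned linear kernel and with the Gaussian kernel, on inputs of dimension $n$. No universal damping factor prevents it, since every multiplier $\eta\in(0,2]$ of the Newton step has such instances. Second, although the monotonicity statement is false, almost sure convergence is true for $\eta\le1$. For these multipliers, the worst-case expected time on well-conditioned problems with bounded labels is $\exp(n^{1+o(1)})$.

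The global rates known for random coordinate or subspace Newton methods rely on a safeguard. Examples are a damping factor matched to a relative smoothness constant \citep{gower} and cubic regularization \citep{hanzely}; \citet{zozoulenko} give a recent globally convergent scheme for greedy coordinates. On the negative side, cyclic coordinate methods can fail to converge \citep{powell,bolte} or be polynomially slower than random ones \citep{sunye}. It is also classical that Newton's method can diverge on a convex function of one variable. None of these examples applies here. For $\eta\le1$, the iteration solves every one-coordinate subproblem from every starting point, and the random draws break every cycle sooner or later. Our obstruction is collective: three large clusters of weights keep resetting one another to zero, and only a large deviation of the draws can stop them. We know of no earlier lower bound for SCND.

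Section~\ref{sec:model} recalls the algorithm and defines the hard instance. Section~\ref{sec:dynamics} proves the lower bound, and Section~\ref{sec:gauss} carries it over to the Gaussian kernel. Section~\ref{sec:analysis} contains the upper bounds.

\section{The Model and a Hard Instance}
\label{sec:model}

{\bf Notation }
$K\in\mathbb{R}^{n\times n}$ is the Gram matrix, assumed to have a positive diagonal, and $y\in\mathbb{R}^n$ is the vector of labels. The vector $\bfc_m$ is the $m$th column of $K$ divided by $\sqrt{K_{mm}}$. The matrix $C$ has columns $\bfc_m$, $m\in\setS\subseteq\{1,\dots,n\}$. For weights $\mu\ge0$ we write $D=\diag(\mu)$ and $A=I+CDC^\top$.

\subsection{Objective and Algorithm}

The problem of \citet{machart} is
\[
F^*=\min_{\mu\ge0}\Big\{F(\mu):=y^\top A^{-1}y+\sum_m\mu_m\Big\}.
\]
We have set their hyperparameters $\lambda$ and $\nu$ to $1$, which amounts to rescaling $\mu$ and $y$. The predictor associated with $\mu$ has residual vector $A^{-1}y$. Its training error is
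\[
R(\mu):=\|A^{-1}y\|^2\le\min\{F(\mu),\|y\|^2\},
\]
and $R(0)=F(0)=\|y\|^2$.

Let $q_m=\bfc_m^\top A^{-1}y$ and $s_m=\bfc_m^\top A^{-1}\bfc_m$. Then $\partial_mF=1-q_m^2$ and $\partial_m^2F=2q_m^2s_m$. An iteration of SCND$_\eta$ draws $m\in\setS$ uniformly, independently of the past, and takes $\eta$ times the Newton step:
\begin{equation}
\label{eq:step}
\mu_m^+=\Big(\mu_m+\theta\,\frac{1-q_m^{-2}}{s_m}\Big)_+,\qquad\theta:=\eta/2\in(0,1],
\end{equation}
with $\mu_m^+=0$ if $q_m=0$. Algorithm~1 of \citet{machart} is the case $\eta=1$. Their Algorithm~2 starts from $\mu=0$. As printed, it omits the factor $2$ in $\partial_m^2F$, which gives $\eta=2$. We ignore the stopping rule, since it only selects one of the iterates.

A step can increase $F$. For $n=1$, $K=1$, $y=4$ and $\eta=1$, the point $\mu=7$ is sent to $0$, and $F$ goes from $9$ to $16$. The monotonicity argument of \citet{machart} uses $\partial_m^3F\le0$, but this makes the quadratic model an upper bound only to the right of the current point.

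When $C$ is square and invertible, put $\Sigma=(C^\top C)^{-1}$ and $\beta=C^{-1}y$. Then $A=C(\Sigma+D)C^\top$, and so
\begin{equation}
\label{eq:sigmaform}
q=(\Sigma+D)^{-1}\beta,\quad s_m=[(\Sigma+D)^{-1}]_{mm},\quad F=\beta^\top q+\sum_m\mu_m,\quad R=q^\top\Sigma q.
\end{equation}
We first choose $(\Sigma,\beta)$ and then find a training set that produces it.

\subsection{Three Interacting Clusters}

Given $\theta$ and $\varepsilon$, we fix parameters in the following order.
\begin{enumerate}[1.]
\item A large integer $H$, and $\gamma:=H^4$.
\item A rational $\sigma_2=\sigma_3>0$, small in terms of $\theta$ and $H$.
\item A rational $\sigma_1>0$, small in terms of all the above.
\item A size parameter $N$, which tends to infinity.
\end{enumerate}
Until Section~\ref{sec:analysis}, constants in $O(\cdot)$ are absolute. Those in $O_*(\cdot)$ may depend on everything except $N$, and $o(1)$ refers to $N\to\infty$.

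Take $\setS=\{1,\dots,n\}$ and split it into clusters $J_0,\dots,J_3$. Their sizes, and the entries of two vectors $p$ and $p'$, are as follows.
\[
\begin{array}{c|cccc}
 & J_1&J_2&J_3&J_0\\\hline
\text{size}&\gamma\sigma_1N&\sigma_2N&\sigma_2N&0\text{ or }H\gamma N\\
p_m&1/\sigma_1&-H/\sigma_2&(1-H)/\sigma_2&0\\
p'_m&0&1/\sigma_2&1/\sigma_2&0
\end{array}
\]
The cluster $J_0$ is empty except in Section~\ref{sec:gauss}. We let $N$ run over the multiples of a fixed integer, chosen so that all sizes are even integers and $4H$ divides $n$. Define
\[
\Sigma_0=I+\frac{pp^\top}{\gamma^2N}+\frac{p'p'^\top}{\gamma N},\qquad\beta=p+p'+4\cdot\mathbf{1}_{J_0}.
\]
The entries of $\Sigma_0-I$ are $O_*(1/n)$, and $\|\Sigma_0\|=O_*(1)$.

For a vector $q$ and $j=1,2,3$, let $f_j=(\gamma|J_j|)^{-1}\sum_{m\in J_j}q_m$, and put
\begin{equation}
\label{eq:uv}
\begin{aligned}
u&:=1-\frac{p^\top q}{\gamma^2N}=1-f_1+\frac{H(f_2+f_3)-f_3}{\gamma},\\
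v&:=1-\frac{p'^\top q}{\gamma N}=1-f_2-f_3.
\end{aligned}
\end{equation}
The equation $(\Sigma_0+D)q=\beta$ becomes
\begin{equation}
\label{eq:tilde}
(I+D)q=\tilde\beta:=up+vp'+4\cdot\mathbf{1}_{J_0}.
\end{equation}
On $J_j$, $j=1,2,3$, the vector $\tilde\beta$ equals $\rho_j/\sigma_j$, where
\[
\rho_1=u,\qquad\rho_2=v-Hu,\qquad\rho_3=\rho_2+u.
\]

\begin{proposition}
\label{prop:static}
Let $\Sigma=\Sigma_0$, with either size of $J_0$. Then
\[
\tfrac12\gamma^2N\le\|y\|^2\le(1+1/H)\gamma^2N,\qquad F^*\le10H\gamma N.
\]
The minimizer $\mu^*$ is unique, and the eigenvalues of $\nabla^2F(\mu^*)$ lie between two positive constants independent of $N$.
\end{proposition}

\begin{proof}
We have $\|y\|^2=\beta^\top\Sigma_0^{-1}\beta=\max_{x\ne0}(\beta^\top x)^2/x^\top\Sigma_0x$. By Cauchy--Schwarz this is at most $\gamma^2N+\gamma N+16|J_0|$. The choice $x=\mathbf{1}_{J_1}$ shows that it is at least $\gamma^2N/(1+\gamma\sigma_1)$. Taking $\mu_m=|\beta_m|$ gives $F^*\le2\|\beta\|_1\le10H\gamma N$.

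Now let $q$ be the sign vector of $\beta$. Then $u,v=1+O(1/\gamma)$, so $\tilde\beta$ has the same signs as $\beta$. Put $\mu_m^*=|\tilde\beta_m|-1$, which lies between $1$ and $O_*(1)$. Equation \eqref{eq:tilde} holds and every $q_m^2$ equals $1$, so $\nabla F(\mu^*)=0$. The Hessian there is $2\diag(q)(\Sigma+\diag\mu^*)^{-1}\diag(q)$. This gives the eigenvalue bounds, and uniqueness follows from convexity.
\end{proof}

\begin{proposition}
\label{prop:linear}
The pair $(\Sigma_0,\beta)$ arises from the linear kernel on $n$ points of the unit ball of $\mathbb{R}^n$, with labels $O_*(1)$. The spectra of $K$ and $C^\top C$ lie in $[\|\Sigma_0\|^{-1},1]$.
\end{proposition}

\begin{proof}
Consider the diagonal matrices $\Delta$ whose entries are constant on clusters and lie in $[\|\Sigma_0\|^{-1},1]$. The matrix $K(\Delta)=(\Delta^{1/2}\Sigma_0^{-1}\Delta^{1/2})^{1/2}$ has its spectrum in the same interval, and it is invariant under permutations within clusters. By Brouwer's fixed point theorem, some such $\Delta$ is the diagonal part of $K=K(\Delta)$. Then $C=K\Delta^{-1/2}$ and $C^\top C=\Sigma_0^{-1}$.

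Take the columns of $K^{1/2}$ as inputs, and $y=C\beta$. The vector $y$ is constant on clusters and $\|y\|^2=O_*(n)$, so its entries are $O_*(1)$.
\end{proof}

\section{Following the Iterates}
\label{sec:dynamics}

For $m\in J_j$ and $j=1,2,3$, define
\[
w_m=\sigma_j(1+\mu_m),\quad r_m=w_mq_m,\quad P_j=\frac1{\gamma|J_j|}\sum_{m\in J_j}\frac1{w_m},\quad Q=P_2+P_3.
\]
Note that $P_j\le1/(\gamma\sigma_j)$. The rescaled weight $w_m$ chases the target $|r_m|$. If it exceeds the target by a large factor, the step overshoots and resets $\mu_m$ to zero.

The oscillation runs as follows. While the weights of $J_1$ are very small, those of $J_2\cup J_3$ grow to order one. As $J_1$ begins to recover, the targets of $J_2\cup J_3$ collapse, and many of their weights are reset. This makes the target of $J_1$ collapse, and $J_1$ is reset in its turn.

Call $\mu$ \emph{admissible} if, for $j=1,2,3$ and all $m\in J_j$,
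\[
|r_m-\rho_j|\le6\sigma_j\qquad\text{and}\qquad|(1+\mu_m)s_m-1|\le n^{-1/2}.
\]
With $W=I+D$ and $Z=\Sigma-I$, we have
\[
(W+Z)^{-1}=W^{-1}-W^{-1}ZW^{-1}+W^{-1}Z(W+Z)^{-1}ZW^{-1}.
\]
Whenever the entries of $Z$ are $O_*(1/n)$, this gives
\begin{equation}
\label{eq:s}
(1+\mu_m)s_m=1+O_*\big((1+\|(\Sigma+D)^{-1}\|)/n\big).
\end{equation}
For $\Sigma=\Sigma_0$ and large $N$, every $\mu$ is therefore admissible, with $r_m=\rho_j$ exactly. The slack $6\sigma_j$ is there for the Gaussian kernel.

\subsection{Targets and Single Steps}

\begin{lemma}
\label{lem:field}
At an admissible point,
\begin{equation}
\label{eq:u}
u=\frac{1+O(H^{-2})}{1+P_1+\Pi},\qquad\text{where }\Pi:=\frac{P_2P_3}{\gamma(1+Q)}.
\end{equation}
Moreover $r_m=u+O(\sigma_1)$ on $J_1$, and
\begin{equation}
\label{eq:r}
r_m=\frac{1-Hu+O(H^{-2})}{1+Q}+O(u)\qquad\text{on }J_2\cup J_3.
\end{equation}
\end{lemma}

\begin{proof}
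Since $q_m=r_m/w_m$ and $w_m\ge\sigma_j$, we have $f_j=P_j\rho_j+O(1/\gamma)$. The second line of \eqref{eq:uv} then gives
\begin{align*}
(1+Q)\rho_2&=1-(H+P_3)u+O(1/\gamma),\\
(1+Q)\rho_3&=1-(H-1-P_2)u+O(1/\gamma).
\end{align*}
Hence $f_2+f_3=1-Hu-\rho_2=O(1+H|u|)$ and $f_3=\gamma\Pi u+O(1+H|u|)$. The first line of \eqref{eq:uv} becomes
\[
(1+P_1+\Pi)u=1+O\big((H+H^2|u|)/\gamma\big).
\]
This forces $|u|\le2$, and \eqref{eq:u} follows. The formulas for $\rho_2$ and $\rho_3$ give \eqref{eq:r}, because $\sigma_2(1+Q)\le3/\gamma$.
\end{proof}

We call $J_1$ the \emph{first group} and attach to it the quantity $X=P_1$. We call $J_2\cup J_3$ the \emph{second group}, with $X=Q$. A group is \emph{regular} at an admissible point if $|r_m(1+X)-1|\le0.01$ for all its members. Lemma~\ref{lem:field} and the bound $\Pi\le Q/\gamma$ show that
\begin{equation}
\label{eq:regular}
\begin{aligned}
Q\le H(1+P_1)\ &\Longrightarrow\ \text{the first group is regular},\\
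P_1\ge H^2(1+Q)/2\ &\Longrightarrow\ \text{both groups are regular}.
\end{aligned}
\end{equation}

Let $\Lambda=\sqrt{1+1/\theta}$, and let $w_m^+$ be the value that $w_m$ takes if $m$ is drawn.

\begin{lemma}
\label{lem:step}
At an admissible point, for $m\in J_j$ and $j=1,2,3$:
\begin{enumerate}[(a)]
\item $w_m^+\le3w_m$;
\item $w_m^+\le\max\{\sigma_j,\,0.78\Lambda|r_m|\}$;
\item if $w_m\ge2\Lambda|r_m|$, then $w_m^+=\sigma_j$;
\item if $w_m\le0.9\Lambda|r_m|$, then $1/w_m^+\le(1-\theta/3)/w_m+4/|r_m|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $r_m=0$ is immediate. Otherwise put $\theta'=\theta/((1+\mu_m)s_m)=\theta+o(1)$ and $\Lambda'=\sqrt{1+1/\theta'}$. Then \eqref{eq:step} reads
\[
w_m^+=\max\{\sigma_j,\,(1+\theta')w_m(1-x^2)\},\qquad x=\frac{w_m}{\Lambda'|r_m|}.
\]
This gives (a) and (c). Part (b) follows from $\max_{x\ge0}x(1-x^2)<0.385$. For (d), write
\[
\frac1{w_m^+}\le\frac1{(1+\theta')w_m}+\frac{x}{1-x^2}\cdot\frac1{(1+\theta')\Lambda'|r_m|},
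\]
and use $x/(1-x^2)\le5$, $(1+\theta')\Lambda'\ge2$ and $1/(1+\theta)\le1-\theta/2$.
\end{proof}

\subsection{Typical Draws}

We measure time in passes: iteration $k$ takes place at time $t=k/n$. All times below are multiples of $1/n$. The drift of a quantity $X$ is $\dot X(t)=n\,\E[X(t+1/n)-X(t)\mid\mu(t)]$. It is a function of the current point. In particular,
\[
\dot P_j=\frac1{\gamma|J_j|}\sum_{m\in J_j}\frac1{w_m^+}-P_j.
\]
Set
\[
L_j=\Big\lceil\log\frac4{\sigma_j}\Big\rceil,\qquad\tau=\Big\lceil\frac4\theta\log(2H)\Big\rceil,\qquad\phi=\frac{e^{-\tau-1}}4,\qquad\delta=\frac{41}{\theta\gamma}\le0.01.
\]
It will matter that $\tau$ and $\phi$ do not depend on $\sigma_1$ or $\sigma_2$. The next lemma is a routine instance of the differential equation method \citep{wormald}. It is proved in the Appendix.

\begin{lemma}
\label{lem:typical}
There is $c>0$, independent of $N$, such that the following hold with probability at least $1-e^{-cn}$, simultaneously for all $s\le t\le e^{cn}$ and $j=1,2,3$.
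\begin{enumerate}[(a)]
\item Let $X\in\{P_1,P_2,P_3,Q\}$, $a\in\{\theta/4,2/3\}$ and $0\le b\le1/\sigma_1$. If $\dot X\le-aX+b$ on $[s,t)$, then
\[
X(t)\le e^{-a(t-s)}X(s)+\tfrac ba(1-e^{-a(t-s)})+1/\gamma.
\]
The same holds with both inequalities reversed and $-1/\gamma$ in place of $1/\gamma$.
\item At most $\sigma_j|J_j|/2$ indices of $J_j$ are not drawn during $[s,s+L_j)$.
\item At least $\phi|J_j|$ indices of $J_j$ satisfy $w_m(s)\ge1/(2\gamma P_j(s))$ and are not drawn during $[s,s+\tau+1)$.
\end{enumerate}
\end{lemma}

From here through Proposition~\ref{prop:cycle} the argument is deterministic. We work on the event of Lemma~\ref{lem:typical}, in a time interval that ends at $e^{cn}$ and on which all iterates are admissible.

Lemma~\ref{lem:step}(a) gives $\dot X\ge-\frac23X$ for $X\in\{P_1,P_2,P_3,Q\}$. Hence
\begin{equation}
\label{eq:slow}
X(t)\ge e^{-2(t-s)/3}X(s)-1/\gamma.
\end{equation}
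Call $J_j$ \emph{exposed} if at least $\phi|J_j|$ of its indices satisfy $w_m\ge2\Lambda|r_m|$. For these indices, $1/w_m^+=1/\sigma_j\ge\frac1{3w_m}+\frac2{3\sigma_j}$. So $\dot P_j\ge-\frac23P_j+\frac{2\phi}{3\gamma\sigma_j}$ when $J_j$ is exposed. Since $\sigma_j$ is small, we obtain
\begin{equation}
\label{eq:reset}
J_j\text{ exposed on }[s,t),\ \ t-s\ge\frac1H\quad\Longrightarrow\quad P_j(t)\ge\frac{\phi}{2H\gamma\sigma_j}.
\end{equation}

\subsection{Recovery of a Group}

We also need upper bounds on $P_1$ and $Q$. The difficulty is that resets raise $X$, which lowers the targets and may cause more resets. Let $(\sigma,L)$ be $(\sigma_1,L_1)$ for the first group and $(\sigma_2,L_2)$ for the second. Call a time $t_*$ \emph{calm} for a group if, at every $s\in[t_*-L,t_*)$, the group is regular and $1+X(t_*)\le1.05\,(1+X(s))$.

\begin{lemma}
\label{lem:recover}
If $t_*$ is calm for a group and the group is regular on $[t_*,t)$, then
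\[
X(t)\le e^{-\theta(t-s)/4}X(s)+\delta\qquad\text{for all }s\in[t_*,t].
\]
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=t_*$ being trivial. Fix $t'\in[t_*,t)$. The induction hypothesis and calmness give $1+X(t')\le1.1\,(1+X(s))$ for all $s\in[t_*-L,t']$.

Suppose that the last draw of a member $m$ before $t'$ was at a time $s\ge t'-L$. Lemma~\ref{lem:step}(b), regularity and the bound $\sigma(1+X)\le3/\gamma$ give
\[
w_m(t')\le\max\Big\{\sigma,\frac{0.78\cdot1.01\,\Lambda}{1+X(s)}\Big\}\le\frac{0.87\,\Lambda}{1+X(t')}\le0.9\,\Lambda\,r_m(t').
\]
So Lemma~\ref{lem:step}(d) applies to $m$ at time $t'$. By Lemma~\ref{lem:typical}(b), the other members form a fraction at most $\sigma/2$ of each cluster, and for them $1/w_m^+\le1/\sigma$. A group has at most two clusters. Therefore, at time $t'$,
\[
\dot X\le-\frac\theta3X+\frac{9(1+X)}\gamma+\frac1\gamma\le-\frac\theta4X+\frac{10}\gamma.
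\]
This holds for every $t'\in[t_*,t)$, and Lemma~\ref{lem:typical}(a) completes the induction.
\end{proof}

\subsection{The Cycle}

\begin{proposition}
\label{prop:cycle}
If $P_1\ge\sigma_1^{-9/10}$ at some time, then $P_1\ge H-2$ at all later times up to $e^{cn}$.
\end{proposition}

\begin{proof}
Take the given time as the origin. We show that $P_1\ge H-2$ until either the horizon is reached or, at a strictly later time, $P_1\ge\sigma_1^{-9/10}$ again. Nothing is assumed about the initial weights of the second group, so the argument can be repeated.

\medskip\noindent{\bf Phase 1: the second group recovers.}
Choose an integer $\ell$ with $1.05^\ell>1+2/\sigma_2$, and let
\[
T=(\ell+1)L_2+\big\lceil\tfrac4\theta\log(2/\sigma_2)\big\rceil.
\]
This does not depend on $\sigma_1$. For small $\sigma_1$, \eqref{eq:slow} gives $P_1>H^2(1+2/\sigma_2)$ on $[0,T]$. By \eqref{eq:regular}, both groups are regular on that interval.

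We claim that the second group has a calm time in $[L_2,(\ell+1)L_2]$. Start from time $(\ell+1)L_2$. If the current time is not calm, move back by at most $L_2$ to a time at which $1+Q$ is smaller by a factor of at least $1.05$. Since $1\le1+Q\le1+2/\sigma_2$, this stops after fewer than $\ell$ moves, which proves the claim.

Let $t_0>T$ be the first time at which $P_1\le H^2$. If $t\ge T$ and the second group is regular on $[0,t)$, then Lemma~\ref{lem:recover} gives $Q(t)\le1/\gamma+\delta\le2\delta$. If also $t<t_0$, then \eqref{eq:regular} shows that both groups are regular at $t$. By induction, both are regular on $[0,t_0)$, and $Q(t_0)\le2\delta$.

By \eqref{eq:slow}, for small $\sigma_1$,
\[
t_0\ge\tfrac32\log\big(\sigma_1^{-9/10}/(2H^2)\big)\ge L_1.
\]
Also, $P_1(t_0)$ is smaller than every earlier value of $P_1$ since the origin. Hence $t_0$ is calm for the first group.

Lemma~\ref{lem:typical}(c) at time $t_0$ provides a \emph{reserve} of at least $\phi|J_j|$ indices in each cluster. Their weights do not change up to time $t_0+\tau+1$, and they satisfy
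\begin{equation}
\label{eq:reserve}
w_m\ge\frac1{2\gamma H^2}\ \text{ in }J_1,\qquad w_m\ge\frac1{4\gamma\delta}=\frac\theta{164}\ \text{ in }J_2\cup J_3.
\end{equation}

\medskip\noindent{\bf Phase 2: the second group is reset.}
Let $t_1\ge t_0$ be the first time at which $P_1\le H$ or $Q\ge H$. The first group is regular on $[t_0,t_1)$. Since $e^{-\theta\tau/4}H^2+\delta\le H$, Lemma~\ref{lem:recover} gives $t_1\le t_0+\tau$. Put $t_2=t_1+2/H$. The reserves are intact up to time $t_2$.

One iteration changes $P_1$ by $O_*(1/n)$, so $P_1\ge H-o(1)$ on $[0,t_1]$. Then \eqref{eq:slow} gives
\[
P_1\ge H-2\qquad\text{on }[0,t_2].
\]
By \eqref{eq:u}, $0<Hu\le1+O(1/H)$ on this interval.

We claim that $r_m(t)=O(1/H)$ for all $m\in J_2\cup J_3$ and $t\in[t_1,t_2]$. There are two cases.
\begin{itemize}
\item Suppose $Q\ge H$ at some time in $[t_1,t]$. Then $Q(t)\ge H/2$ by \eqref{eq:slow}, and the claim follows from \eqref{eq:r}.
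\item Otherwise, $P_1(t_1)\le H$ and the first group is regular on $[t_0,t]$. Lemma~\ref{lem:recover} gives $P_1(t)\le H+\delta$, and we have $\Pi(t)\le H/\gamma$. So $Hu(t)=1+O(1/H)$ by \eqref{eq:u}, and the claim again follows from \eqref{eq:r}.
\end{itemize}
For $H$ large in terms of $\theta$, the claim and \eqref{eq:reserve} show that $J_2$ and $J_3$ are exposed on $[t_1,t_2]$. By \eqref{eq:reset},
\[
\min\{P_2,P_3\}\ge\frac\phi{2H\gamma\sigma_2}\qquad\text{on }[t_1+1/H,t_2].
\]

\medskip\noindent{\bf Phase 3: the first group is reset.}
On $[t_1+1/H,t_2]$ we have $\Pi\ge\min\{P_2,P_3\}/(3\gamma)$. Lemma~\ref{lem:field} then gives $r_m=O(H\gamma^2\sigma_2/\phi)$ on $J_1$. For $\sigma_2$ small in terms of $\theta$ and $H$, \eqref{eq:reserve} shows that $J_1$ is exposed on this interval. For small $\sigma_1$, \eqref{eq:reset} yields
\[
P_1(t_2)\ge\frac\phi{2H\gamma\sigma_1}\ge\sigma_1^{-9/10}.\qedhere
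\]
\end{proof}

\begin{theorem}[Exponential stalling]
\label{th:linear}
Fix $\eta\in(0,2]$ and $\varepsilon\in(0,1/2)$. There are constants $B,c>0$ and an integer $n_1\ge1$ with the following property. For every sufficiently large multiple $n$ of $n_1$, there is a training set of $n$ points in the unit ball of $\mathbb{R}^n$, with $|y_i|\le B$ and $\|y\|^2\ge n/B$, such that for the linear kernel and $\setS=\{1,\dots,n\}$:
\begin{enumerate}[(a)]
\item $F$ has a unique minimizer $\mu^*$, the spectrum of $\nabla^2F(\mu^*)$ lies in $[1/B,B]$, and $R(\mu^*)\le F^*\le\varepsilon\|y\|^2$;
\item with probability at least $1-e^{-cn}$, the iterates of SCND$_\eta$ from $\mu^0=0$ satisfy
\[
F(\mu^k)\ge R(\mu^k)\ge(1-\varepsilon)\|y\|^2\qquad\text{for all }k\le e^{cn};
\]
\item the spectra of $K$ and $C^\top C$ lie in $[1/B,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
For large $H$, Propositions~\ref{prop:static} and~\ref{prop:linear} give everything except (b). At $\mu=0$ we have $P_1=1/(\gamma\sigma_1)\ge\sigma_1^{-9/10}$. On the event of Lemma~\ref{lem:typical}, Proposition~\ref{prop:cycle} and \eqref{eq:u} give $u\le2/H$ up to the horizon. Therefore
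\begin{equation}
\label{eq:final}
R=q^\top\Sigma q\ge\frac{(p^\top q)^2}{\gamma^2N}=\gamma^2N(1-u)^2\ge\frac{(1-2/H)^2}{1+1/H}\,\|y\|^2,
\end{equation}
which is at least $(1-\varepsilon)\|y\|^2$ for large $H$.
\end{proof}

\section{The Gaussian Kernel}
\label{sec:gauss}

The experiments of \citet{machart} use the Gaussian kernel. We now embed the construction in a Gaussian Gram matrix. The embedding creates one eigenvalue of order $n$, and the cluster $J_0$ serves to neutralize it. In this section $|J_0|=H\gamma N$.

\subsection{The Training Set}

Let $G=\Sigma_0^{-1/2}$. The matrix $G-I$ has norm at most $1$ and range in the span of $p$ and $p'$. So it is constant on each block $J_i\times J_j$, and its entries are $O_*(1/n)$. Choose signs $z_m=\pm1$ that sum to zero on each cluster, and let $V=\diag(z)$. Fix $h\in(0,\lambda_{\min}(G)/4]$ independent of $N$, and put
\[
a_m=\sqrt{1-hG_{mm}},\qquad K=aa^\top+hVGV.
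\]

\begin{proposition}
There are points $x_1,\dots,x_n$ in the unit ball of $\mathbb{R}^n$ such that $K_{lm}=\exp(-\|x_l-x_m\|^2/2)$.
\end{proposition}

\begin{proof}
Let $E_{lm}=z_lz_mG_{lm}/(a_la_m)$ and $\Gamma_{lm}=\log(1+hE_{lm})$, so that $K_{lm}=a_la_me^{\Gamma_{lm}}$. We have $E\succeq\lambda_{\min}(G)I$, and the rows of $E$ have Euclidean norm at most $2$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, each row of $\Gamma-hE$ has absolute sum at most $4h^2$. Hence $\Gamma\succeq0$.

Take points with inner products $\Gamma_{lm}$. Since $K_{mm}=1$, we have $\|x_m\|^2=-2\log a_m\le1$. The formula follows by expanding $\|x_l-x_m\|^2$.
\end{proof}

Here $C=K$. Changing the signs of columns affects neither $F$, $R$ nor the iterates, so we may use $KV$ instead. Let $\chi=\sqrt n\,Va/\|a\|$. Then $|\chi_m|=1+o(1)$, and $\chi$ is orthogonal to every vector that is constant on clusters. In particular $G\chi=\chi$. It follows that $(VK^2V)^{-1}=h^{-2}\Sigma$, where
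\[
\Sigma=\Sigma_0-\frac{\chi\chi^\top}{n+\kappa},\qquad\frac\kappa{n+\kappa}=(1+\|a\|^2/h)^{-2}.
\]
The second equation defines $\kappa>0$, and $1/\kappa=O_*(n)$.

We take the labels $y=h^{-2}KV\beta=h^{-1}VG\beta$, whose entries are $O_*(1)$. This realizes the pair $(h^{-2}\Sigma,h^{-2}\beta)$. By \eqref{eq:step} and \eqref{eq:sigmaform}, the common factor $h^{-2}$ just multiplies the iterates, $F$, $R$ and $\|y\|^2$, so we drop it. The matrices $\Sigma$ and $\Sigma_0$ agree on the invariant subspace of vectors that are constant on clusters. Proposition~\ref{prop:static} therefore holds for $\Sigma$, with the same proof.

\subsection{Controlling the Extra Direction}

Equation \eqref{eq:tilde} gains one term:
\begin{equation}
\label{eq:pi}
(I+D)q=\tilde\beta+\pi\chi,\qquad\pi:=\frac{\chi^\top q}{n+\kappa}.
\end{equation}
Let $\omega_m=\mu_m/(1+\mu_m)$ and $Y=\kappa+\sum_m\omega_m\chi_m^2$. Multiplying \eqref{eq:pi} by $\chi^\top W^{-1}$ and using $\chi^\top\tilde\beta=0$, we get
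\begin{equation}
\label{eq:piY}
\pi Y=-\sum_m\omega_m\chi_m\tilde\beta_m.
\end{equation}
Since $\Sigma_0\succeq I$, the Sherman--Morrison formula gives $(\Sigma+D)^{-1}\preceq W^{-1}+W^{-1}\chi\chi^\top W^{-1}/Y$. Hence
\begin{equation}
\label{eq:sY}
s_m\le1+2/Y,\qquad\|(\Sigma+D)^{-1}\|\le1+n/Y.
\end{equation}

\begin{lemma}
\label{lem:Y}
There is $c_0>0$, depending only on $\theta$, such that for large $N$ and every $k\ge n/4$, the probability that $Y(\mu^k)\le c_0n$ is at most $e^{-c_0n/2}$.
\end{lemma}

\begin{proof}
Let $\Phi=Y^{-1/2}e^{-Y}$, and suppose first that $Y\le3c_0n$. The cluster $J_0$ has at least $0.9n$ indices, and at most $3Y$ indices have $\mu_m>1$. So, for small $c_0$, at least $n/3$ indices $m\in J_0$ satisfy $\pi\chi_m\ge0$ and $\mu_m\le1$. For these, \eqref{eq:pi} gives $q_m\ge2$. By \eqref{eq:sY}, drawing one of them raises $\mu_m$ by at least $\frac\theta4\min\{1,Y\}$, and hence raises $Y$ by at least $\frac\theta{25}\min\{1,Y\}$. This multiplies $\Phi$ by at most $1-\theta/60$.

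Drawing any index $m$ lowers $Y$ by at most $d_m=\omega_m\chi_m^2\le2$, and $\sum_md_m\le Y$. If $d_m\le Y/2$, then $\Phi$ is multiplied by at most $1+O(d_m/Y+d_m)$. At most one index has $d_m>Y/2$. In that case $Y<4$, and the factor is $O(\kappa^{-1/2})=O_*(\sqrt n)$. Averaging over $m$, for $c_0$ a small multiple of $\theta$,
\[
\E[\Phi^+\mid\mu]\le\big(1-\theta/180+O(c_0)+o(1)\big)\Phi\le(1-\theta/200)\Phi.
\]

If instead $Y>3c_0n$, then $\Phi^+\le e^{-2c_0n}$. Combining the two cases,
\[
\E\,\Phi(\mu^k)\le(1-\theta/200)^k\kappa^{-1/2}+(200/\theta)e^{-2c_0n}.
\]
For $c_0\le\theta/2000$ and $k\ge n/4$, this is $O_*(e^{-2c_0n})$. Markov's inequality finishes the proof.
\end{proof}

\begin{theorem}[Gaussian kernel]
\label{th:gauss}
Theorem~\ref{th:linear}, without part (c), also holds for the kernel $\exp(-\|x-x'\|^2/2)$.
\end{theorem}

\begin{proof}
Decrease $c$ if necessary. With probability at least $1-e^{-cn}$, the following three events occur together. The conclusions of Lemma~\ref{lem:typical} hold. We have $Y\ge c_0n$ at all times in $[1/4,e^{cn}]$. At most a quarter of $J_1$ is drawn before time $1/4$; this uses $e^{-1/4}>3/4$ and the counting argument of the Appendix.

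Since $\Sigma\succeq\Sigma_0-I$, at every point
\[
\gamma^2N(1-u)^2+\gamma N(1-v)^2\le R\le\|y\|^2\le2\gamma^2N.
\]
In particular, \eqref{eq:final} is valid whenever $u\le2/H$. We also get $|u|\le3$ and $|v|\le2H^2$, and so
\[
\sum_{m\notin J_0}|\tilde\beta_m|=N(\gamma|u|+|\rho_2|+|\rho_3|)\le4\gamma N\le4n/H.
\]

From time $1/4$ on, \eqref{eq:piY} therefore gives $|\pi|\le(1+o(1))(4+4/(c_0H))\le5$ for large $H$. By \eqref{eq:pi}, \eqref{eq:sY} and \eqref{eq:s}, the iterates are then admissible. At time $1/4$ we have $P_1\ge3/(4\gamma\sigma_1)\ge\sigma_1^{-9/10}$. Proposition~\ref{prop:cycle} and \eqref{eq:u} give $u\le2/H$ on $[1/4,e^{cn}]$.

For earlier times, split $J_1$ into pairs $\{l,m\}$ with $\chi_l=-\chi_m$. At least $|J_1|/4$ pairs are still undrawn, and for each of them \eqref{eq:pi} gives $q_l+q_m=2u/\sigma_1$. The indicator vectors of the pairs are orthogonal to each other and to $\chi$. Since $\Sigma\succeq I-\chi\chi^\top/n$,
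\[
2\gamma^2N\ge R\ge\frac{|J_1|}4\cdot\frac{2u^2}{\sigma_1^2}.
\]
Thus $u^2\le4\gamma\sigma_1$, and $u\le2/H$ holds here as well.
\end{proof}

\section{Analysis of the Upper Bounds}
\label{sec:analysis}

We now show that, for $\eta\le1$, the stalling cannot last much longer than in Theorem~\ref{th:linear}. The training set and $\setS$ are arbitrary. Let $b=\max_m\|\bfc_m\|^2$, and let $g_m(\mu)$ be the decrease of $F$ obtained by minimizing exactly along coordinate $m$.

\subsection{Exact Coordinate Minimization}

The next bound is not new in substance. It combines the variational form of the Lasso \citep{grandvalet,bach,sagnol} with the usual analysis of block coordinate descent \citep{richtarik}.

\begin{proposition}
\label{prop:gain}
If $C^\top C\succeq aI$ with $a>0$, then $\sum_mg_m(\mu)\ge\frac ab(F(\mu)-F^*)$.
\end{proposition}

\begin{proof}
We have $F(\mu)=\min_\alpha\{\|y-C\alpha\|^2+\sum_m(\alpha_m^2/\mu_m+\mu_m)\}$, where $\mu_m=0$ forces $\alpha_m=0$ and contributes zero. Each term of the sum is jointly convex. Let $\alpha$ and $\alpha^*$ attain the minimum for $\mu$ and for a minimizer $\mu^*$, and let $d=\alpha^*-\alpha$. Move the single pair $(\alpha_m,\mu_m)$ a fraction $t=a/b\le1$ of the way to $(\alpha_m^*,\mu_m^*)$. Summing the resulting bounds over $m$ gives
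\[
-\sum_mg_m\le t\big(F^*-F(\mu)-\|Cd\|^2\big)+t^2b\|d\|^2\le t(F^*-F(\mu)).\qedhere
\]
\end{proof}

The exact step is $\mu_m\mapsto(\mu_m+(|q_m|-1)/s_m)_+$, and it uses the same two numbers as \eqref{eq:step}. With uniform draws, it halves the expected gap every $O(n)$ iterations on the instances of Theorem~\ref{th:linear}. On those of Theorem~\ref{th:gauss}, where $b\le n$, it does so every $O(n^2)$ iterations. The constants depend only on $\eta$ and $\varepsilon$. The exponential time is thus caused by the choice of step.

\subsection{Almost Sure Convergence and Running Time}

Fix all coordinates except $m$. We reuse the letters $w$, $r$ and $\sigma$ for the exact one-dimensional quantities. By Sherman--Morrison, $w:=1/s_m$ equals $\sigma+\mu_m$, where $\sigma\ge1/b$. Both $\sigma$ and $r:=|q_m|/s_m$ are independent of $\mu_m$. Up to a constant, $F=w+r^2/w$, which is minimal at $w=\max\{\sigma,r\}$. If $r=0$, one step reaches this minimum. Otherwise, in terms of $x=w/r$, the step is
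\[
x\mapsto\max\{\sigma/r,\psi(x)\},\qquad\psi(x)=x\big(1+\theta(1-x^2)\big).
\]

\begin{lemma}
\label{lem:oned}
Let $\theta\le1/2$ and $\zeta>0$.
\begin{enumerate}[(a)]
\item If $g_m\le1/(10b)$, a step along $m$ does not increase $F$.
\item Consecutive steps along $m$ bring $g_m$ below $\zeta$ within $O(\log(2+rb+r/\zeta))$ steps, with a constant depending only on $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the identities
\[
1-\psi(x)=(1-x)\big(1-\theta x(1+x)\big),\qquad x\psi(x)-1=(x^2-1)(1-\theta x^2).
\]

(a) If $r\le\sigma$, the step moves $w$ down towards the minimizer $\sigma$. If $r>\sigma$, then $g_m=r(1-x)^2/x$ and $r>1/b$, so the hypothesis forces $x<\sqrt2$. The identities show that $\psi(x)\in[x,1]$ for $x\le1$, and that $\psi(x)\in[1/x,x]$ for $1\le x\le\sqrt2$. The truncated value lies in the same interval, so $x+1/x$ does not increase.

(b) The function $\psi$ increases up to $x_c=\sqrt{(1+\theta)/(3\theta)}\ge1$, where it attains its maximum $\frac23(1+\theta)x_c\le x_c$. After one step, either $x\le x_c$ or $w=\sigma$ is already optimal. In the first case, $x$ then moves monotonically towards $1$, unless it is stopped at an optimal $w=\sigma$. We always have $x\ge1/(rb)$. While $x\le1/2$, each step multiplies $x$ by at least $1+3\theta/4$. Afterwards, each untruncated step multiplies $|1-x|$ by at most $1-\theta/2$. Finally, $g_m\le r(1-x)^2/x$.
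\end{proof}

\begin{theorem}[Convergence]
\label{th:upper}
Let $\eta\in(0,1]$.
\begin{enumerate}[(a)]
\item For every training set, every $\setS$ and every $\mu^0\ge0$, almost surely the sequence $F(\mu^k)$ generated by SCND$_\eta$ is eventually nonincreasing and tends to $F^*$.
\item Suppose that the spectrum of $C^\top C$ lies in $[1/B,B]$, that $|y_i|\le B$, and that $\mu^0=0$. Then the expected number of iterations until $F(\mu^k)\le F^*+1/n$ is at most $\exp(O(n\log^3n))$ as $n\to\infty$, with a constant depending only on $B$ and $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
A weight increases only if $q_m^2>1$. Since $q_m^2\le s_m\|y\|^2$, we then have $w<\|y\|^2$, and so $\mu_m^+\le2\|y\|^2$. Hence the box $\mathcal{B}=[0,U]^{\setS}$, with $U=\max\{\|\mu^0\|_\infty,2\|y\|^2\}$, is invariant. Fix $0<\zeta\le1/(10b)$. Since $g_m\le F-F^*$, Lemma~\ref{lem:oned}(a) shows that $F$ never increases again once $F\le F^*+\zeta$.

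(a) The functions $g_m$ are continuous. As $F$ is convex and differentiable, they vanish simultaneously only at minimizers. By compactness, there is $g>0$ such that $\max_mg_m\ge g$ at all points of $\mathcal{B}$ with $F\ge F^*+\zeta$.

Define a \emph{round} as follows: choose the index $m$ with the largest $g_m$, and draw it repeatedly until $g_m\le g/2$. A round lowers $F$ by at least $\frac12\max_mg_m$. Its length is bounded uniformly on $\mathcal{B}$, by Lemma~\ref{lem:oned}(b) and the estimate $r\le\|y\|\,\|A\|^{1/2}/\|\bfc_m\|$. So there is an integer $\ell$ such that, from every point of $\mathcal{B}$, some sequence of at most $\ell$ draws leads to $F\le F^*+\zeta$. That sequence has probability at least $n^{-\ell}$. The expected hitting time is therefore at most $\ell n^\ell$. Letting $\zeta\to0$ along a sequence proves (a).

(b) For large $n$, take $\zeta=1/n$. By Proposition~\ref{prop:gain} we may take $g=1/(Bn)^2$, and each round multiplies the gap by at most $1-1/(2B^2n)$. On $\mathcal{B}$, both $F$ and $r$ are bounded by polynomials in $n$. So $O(\log n)$ draws suffice for a round, and $O(n\log n)$ rounds suffice in total. This gives $\ell=O(n\log^2n)$ and $\ell n^\ell=\exp(O(n\log^3n))$.
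\end{proof}

\section{Conclusion}

For each $\eta\le1$ and each sufficiently large fixed $B$, the worst-case expected running time of SCND$_\eta$ on the problems of Theorem~\ref{th:upper}(b) with at most $n$ points lies between $e^{\Omega(n)}$ and $e^{O(n\log^3n)}$. The convergence guarantee of \citet{machart} thus survives in an almost sure form, but it cannot be strengthened to a polynomial rate. The lower bound also holds for the Gaussian kernel, and for every fixed multiplier in $(0,2]$.

These results are asymptotic. The hard instances depend on $\eta$, their inputs have dimension $n$, and the constant $c$ is extremely small. They do not contradict the good behaviour observed on benchmark data. We do not know whether exponential stalling occurs for the Gaussian kernel in a fixed input dimension, or whether the factor $\log^3n$ can be removed.

\appendix
\section{Concentration of the Draws}

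We use the Azuma--Hoeffding inequality. If a martingale starts at $0$ and its increments are bounded in absolute value by $b_1,\dots,b_l$, then its final value exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\sum_ib_i^2))$.

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
(a) Write $X_i=X(i/n)$, $\varrho=1-a/n$ and $\xi_i=X_{i+1}-X_i-\dot X_i/n$. The $\xi_i$ are martingale differences. They are $O_*(1/n)$, because a step changes one term $1/w_m\in(0,1/\sigma_j]$. For $k\le l$,
\[
X_l=\varrho^{l-k}X_k+\frac1n\sum_{i=k}^{l-1}\varrho^{l-1-i}(\dot X_i+aX_i)+\sum_{i=k}^{l-1}\varrho^{l-1-i}\xi_i.
\]
In the last sum, the squared increment bounds add up to $O_*(1/n)$, whatever $k$ and $l$ are. So this sum is at most $1/(2\gamma)$ in absolute value, except with probability $2e^{-c'n}$, where $c'>0$ does not depend on $N$, $k$ or $l$. Moreover, $\varrho^{l-k}=e^{-a(l-k)/n}+O(1/n)$ uniformly, and $X$ and $b/a$ are $O_*(1)$. Both comparisons follow, for all $b$ at once.

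(b) and (c) Condition on the past up to time $s$, and let $J$ be a set of indices determined by it. The number of elements of $J$ missed by the next $nL$ draws has mean $|J|(1-1/n)^{nL}=|J|(e^{-L}+o(1))$. Changing one draw changes this number by at most $1$. For fixed $L$, the Azuma--Hoeffding inequality for its Doob martingale shows that a deviation by any fixed multiple of $n$ has exponentially small probability. For (b), take $J=J_j$ and $L=L_j$, so that $e^{-L}\le\sigma_j/4$. For (c), take $L=\tau+1$ and $J=\{m\in J_j:1/w_m(s)\le2\gamma P_j(s)\}$. By Markov's inequality, this set contains at least half of $J_j$.

A union bound over the $O(n^2e^{2cn})$ pairs of times, with $c$ small enough, completes the proof.
\end{proof}

\end{document}
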